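# Second-order optimality conditions for nonsmooth vector optimization using limits of direction-independent multipliers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonsmooth vector optimization; Optimality condition; Envelope-like effect; Set-valued directional derivative; Uniformly smooth space

**Abstract.** We study a vector optimization problem in Banach spaces with a set constraint, a generalized inequality constraint and an equality constraint. In second-order Fritz John rules with the envelope-like effect, the multiplier changes with the critical direction. We show that it can be drawn from a smaller set. This set consists of weak\* limits of unit multipliers, each of which satisfies the second-order inequality in all critical directions at once, at a nearby point and up to a vanishing error. We assume that the decision space has an equivalent 2-smooth norm, the image spaces have equivalent Gâteaux differentiable norms, the sets are closed and the mappings are continuous. A rule for each single second-order variation then holds without any constraint qualification, and its multiplier is nonzero when the image spaces are finite-dimensional. Under strict differentiability, solid convex sets in the objective and inequality, and directional metric subregularity, we obtain a strict strengthening of the known rule for convex sets of variations. The assumption on the decision space is also necessary, and the same equivalence holds for every smoothness exponent $p\in(1,2]$.

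## 1. Introduction

Second-order necessary conditions for problems with nonpolyhedral constraints contain a curvature term, a phenomenon which Kawasaki [17] named the envelope-like effect. This paper deals with such conditions for the problem

$$\min f(x),\quad \text{s.t. } x\in S,\quad g(x)\in -K,\quad h(x)=0. \tag{P}$$

Here $f:X\to Y$, $g:X\to Z$ and $h:X\to W$ act between Banach spaces, $S\subset X$, $K\subset Z$, and $Y$ is ordered by a closed convex cone $C$.

Penot [21] treated smooth scalar problems under directional metric subregularity. Gutiérrez–Jiménez–Novo [16] and Khanh–Tuan [18] treated nonsmooth vector problems by means of set-valued directional derivatives. Tuan [23] obtained parabolic and asymptotic conditions for (P) with strictly differentiable data in infinite dimensions. Rules of this family have the following shape. Let $K$ be convex, let $C$ and $K$ have interior points, and let $x_0$ be a local weak solution at which $(h,S)$ is subregular in a critical direction $u$. Take a second-order derivative $(y_0,z_0,w_0)$ of $(f,g,h)$ in that direction and a convex set $Q$ of second-order tangents to $S$. Then some nonzero multiplier $(c^*,k^*,h^*)$ satisfies

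$$\langle c^*,y_0+f'(x_0)w\rangle+\langle k^*,z_0+g'(x_0)w\rangle+\langle h^*,w_0+h'(x_0)w\rangle\ \geqslant \sup_{a\in A^2}\langle k^*,a\rangle\qquad(w\in Q), \tag{1.1}$$

where $A^2$ is a second-order tangent set of $-K$. We state this rule schematically, leaving out side conditions. No result of these papers is used in our proofs.

Gfrerer [14] gave sharper conditions for convex constraint sets in Banach spaces. Nonconvex sets were studied in [4,5,15,20], for $C^2$ data in finite dimensions and, as regards necessary conditions, under directional subregularity. In these works too the multiplier depends on the direction, unless an additional condition such as nondegeneracy holds. Two lines of research relate different directions to one multiplier. Arutyunov [2] and Arutyunov–Pereira [3] restrict the multipliers by a bound on the index of the Hessian of the Lagrangian, for twice differentiable data and finitely many constraints. Sequential conditions [1,13] attach one multiplier to each point of a sequence, for smooth finite-dimensional programs over particular cones.

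We introduce a set $\Lambda_2(x_0)$ of limits of direction-independent multipliers, which makes sense for continuous data and arbitrary closed sets. Suppose that $S$ and $K$ are closed, that $X$ has an equivalent 2-smooth norm, and that the image spaces have equivalent Gâteaux differentiable norms. We prove the following.

* At a local weak or Pareto solution, every second-order variation is supported by an element of $\Lambda_2(x_0)$ (Theorem 4.2). Differentiability, subregularity and convexity of $S$ or $K$ are not needed. In infinite-dimensional image spaces the approximating multipliers have norm one, but their limit may vanish without further assumptions.
* Under the hypotheses of (1.1), the pair $(c^*,k^*)$ can be taken nonzero and in the closed convex hull of the corresponding set for the feasible region $S\cap h^{-1}(0)$ (Theorem 4.3). This is strictly stronger than (1.1) (Example 4.1).
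* If $X$ has no equivalent 2-smooth norm, these conclusions fail for a problem with two $C^{1,1}$ objectives and a closed set constraint (Theorem 5.1).

We work with an exponent $p\in[1,2]$. The case $p=2$ is the main one, and $p=1$ covers every Banach space $X$. To our knowledge the rule and the characterization are new. The latter is a second-order counterpart of the extremal characterization of Asplund spaces by Mordukhovich–Shao [19].

Section 2 fixes notation and recalls two tools. Section 3 defines the derivatives and the multipliers. Section 4 contains the necessary conditions and examples, and Section 5 the converse.

## 2. Preliminaries and auxiliary results

We write $X^*$ for the dual of $X$, $C^*$ for the positive polar cone of $C$, and $B(x,r)$ for an open ball. The contingent cone of a set $A$ at $a$ is $T(A,a)$, and $N(A,a)$ is its negative polar. For convex $A$ this is the usual normal cone. For a real function $\psi$ we put
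$$\Delta_u\psi(x)=\psi(x+u)+\psi(x-u)-2\psi(x).$$

Throughout, $S$ and $K$ are closed, $f,g,h$ are continuous, and $x_0$ is feasible. We set
$$E=Y\times Z\times W,\qquad F=(f,g,h),\qquad D=(f(x_0)-C)\times(-K)\times\{0\}.$$

**Definition 2.1.** A *scale* is a sequence $\sigma=(t_k,s_k)$ of pairs of positive numbers with $t_k\to0$ and $s_k/t_k\to0$. The second-order tangent set of $A$ at $(a,v)$ along $\sigma$ is
$$A^2_\sigma(A,a,v)=\{w:\ \exists w_k\to w,\ a+t_kv+s_kw_k\in A\text{ for large }k\}.$$

The parabolic sets of [23] correspond to $s_k\sim t_k^2/2$, and the asymptotic ones to $t_k^2/s_k\to0$. In each case $A^2_\sigma$ lies between the adjacent and the contingent set. It is convex if $A$ is convex.

**Definition 2.2.**

(a) If $\operatorname{int}C\ne\emptyset$, then $x_0$ is a *local weak solution* when no feasible $x$ near $x_0$ has $f(x_0)-f(x)\in\operatorname{int}C$.

(b) If $C\neq-C$, then $x_0$ is a *local Pareto solution* when no feasible $x$ near $x_0$ has $f(x_0)-f(x)\in C\setminus(-C)$.

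(c) The pair $(h,S)$ is *metrically subregular at $x_0$ in direction $u$* if there are $\mu,\rho>0$ such that
$$\operatorname{dist}(x,S\cap h^{-1}(0))\leqslant\mu\|h(x)\|$$
for all $x=x_0+tu'\in S$ with $0<t<\rho$ and $\|u'-u\|<\rho$.

**Definition 2.3.** Let $p\in[1,2]$. A norm is *$p$-smooth*, with constant $L\geqslant2$, if
$$\|x+u\|^p+\|x-u\|^p\leqslant2\|x\|^p+L\|u\|^p\quad\text{for all }x,u.$$

Every norm is 1-smooth. Hilbert spaces and the spaces $L^q$, $2\leqslant q<\infty$, are 2-smooth. The space $L^p$ is $p$-smooth for $p\leqslant2$, because
$$|\alpha+\beta|^p+|\alpha-\beta|^p\leqslant2|\alpha|^p+2|\beta|^p\qquad(\alpha,\beta\in\mathbb R). \tag{2.1}$$
Every separable or reflexive Banach space has an equivalent norm that is Gâteaux differentiable off the origin [9].

If $\psi$ is convex and continuous, $x^*\in\partial\psi(x)$, and $\Delta_u\psi(x)\leqslant\delta\|u\|^p$, then the subgradient inequality at $x-u$ gives
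$$\psi(x+u)\leqslant\psi(x)+\langle x^*,u\rangle+\delta\|u\|^p. \tag{2.2}$$

**Lemma 2.1** (Borwein–Preiss [7]; see [8, Theorem 2.5.2]). *Let $\Omega$ be a complete metric space, and let $\varphi:\Omega\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Let $\varrho\geqslant0$ be a continuous symmetric function on $\Omega\times\Omega$ that vanishes on the diagonal, and such that $\varrho(\omega_n,\omega_n')\to0$ forces $\operatorname{dist}(\omega_n,\omega_n')\to0$. Suppose that $\varphi(\omega^0)\leqslant\inf\varphi+\varepsilon$ and $\varepsilon,\alpha>0$. Then there are points $\hat\omega,\omega^1,\omega^2,\dots$ such that $\varrho(\hat\omega,\omega^i)\leqslant\varepsilon/\alpha$ for all $i\geqslant0$, and $\hat\omega$ minimizes*
$$\varphi+\alpha\sum_{i\geqslant0}2^{-i}\varrho(\cdot,\omega^i).$$

**Lemma 2.2** (a case of the minimax theorem [12]). *Let $R$ be a nonempty convex subset of a normed space, and $\mathcal M$ a weak\* compact convex subset of its dual. If for each $r\in R$ some $\lambda\in\mathcal M$ has $\langle\lambda,r\rangle\geqslant0$, then one $\lambda\in\mathcal M$ has this property for all $r\in R$.*

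## 3. Set-valued directional derivatives and direction-independent multipliers

**Definition 3.1.** Let $\sigma$ be a scale, $x\in S$, $u,w\in X$ and $v\in E$. The set $D^2_\sigma F(x,u,v,w)$ consists of all limits
$$\lim_k\frac{F(x+t_ku+s_kw_k)-F(x)-t_kv}{s_k},\qquad\text{where } w_k\to w,\quad x+t_ku+s_kw_k\in S.$$
If $F$ is differentiable at $x$, we also put
$$d^2_\sigma F(x,u)=\lim_k\frac{F(x+t_ku)-F(x)-t_kF'(x)u}{s_k}$$
when this limit exists.

Letting $\sigma$ vary gives the parabolic and asymptotic set-valued derivatives. Recall that $F$ is strictly differentiable at $x$ if $F(x')-F(x'')-F'(x)(x'-x'')=o(\|x'-x''\|)$ as $x',x''\to x$. In that case $F$ is Lipschitz near $x$. Moreover, if $q=d^2_\sigma F(x,u)$ and $w_k\to w$, then
$$F(x+t_ku+s_kw_k)=F(x)+t_kF'(x)u+s_k\big(q+F'(x)w\big)+o(s_k). \tag{3.1}$$

**Definition 3.2.** Fix $p\in[1,2]$, and let $x\in S$, $d\in D$, $\delta\geqslant0$. A functional $\lambda\in E^*$ is a *$\delta$-multiplier at $(x,d)$* if there is $x^*\in X^*$ with $\|x^*\|\leqslant\delta$ such that
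$$\langle\lambda,y\rangle+\liminf_k\frac{\langle x^*,x_k-x\rangle+\delta\|x_k-x\|^p}{s_k}\geqslant0 \tag{3.2}$$
whenever $s_k\to0^+$, $S\ni x_k\to x$, $d_k\in D$, and
$$\frac{(F(x_k)-d_k)-(F(x)-d)}{s_k}\to y.$$

We denote by $\Lambda_p(x_0)$ the set of weak\* cluster points of all sequences $(\lambda_n)$ in which $\|\lambda_n\|=1$, $\lambda_n$ is a $\delta_n$-multiplier at $(x_n,d_n)$, $\delta_n\to0$, and $(x_n,d_n)\to(x_0,F(x_0))$.

One pair $(\lambda,x^*)$ has to serve for all sequences in (3.2). The next proposition shows what this means in terms of tangent sets.

**Proposition 3.1.** *Let $\lambda$ be a $\delta$-multiplier at $(x,d)$.*

(i) *We have $\lambda\in N(D,d)$.*

(ii) *Let $p>1$, and let $F$ be strictly differentiable at $x$. Then there is $\xi\in X^*$ with*
$$\lambda\in N(D,d),\qquad\xi\in N(S,x),\qquad\|F'(x)^*\lambda+\xi\|\leqslant\delta \tag{3.3}$$
*and the following property. For every $u$ with $\langle\xi,u\rangle=\langle\lambda,F'(x)u\rangle=0$, and every scale for which $t_k^p/s_k\to\theta<\infty$ and $q=d^2_\sigma F(x,u)$ exists,*
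$$\langle\lambda,q\rangle+\theta\delta\|u\|^p\geqslant\langle\xi,w\rangle+\langle\lambda,a\rangle\quad\text{for all } w\in A^2_\sigma(S,x,u),\ a\in A^2_\sigma(D,d,F'(x)u). \tag{3.4}$$

**Proof.** (i) Given $a\in T(D,d)$, use (3.2) with $x_k=x$ and $d_k=d+s_ka_k\in D$, where $a_k\to a$. Then $y=-a$.

(ii) Put $\xi=-F'(x)^*\lambda-x^*$. Given $w\in T(S,x)$, take $x_k=x+s_kw_k\in S$ with $w_k\to w$, and $d_k=d$. Then (3.2) gives $\langle\xi,w\rangle\leqslant0$.

For (3.4), note that $\langle x^*,u\rangle=0$. Take $x_k=x+t_ku+s_kw_k\in S$ and $d_k=d+t_kF'(x)u+s_ka_k\in D$, with $w_k\to w$ and $a_k\to a$. By (3.1), $y=q+F'(x)w-a$. The quotient in (3.2) tends to $\langle x^*,w\rangle+\theta\delta\|u\|^p$, and (3.4) follows. ∎

For $p=2$, inequality (3.4) covers the parabolic and the asymptotic conditions. It holds for all critical directions and for the whole tangent sets, convex or not.

## 4. Necessary optimality conditions

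In this section the norm of $X$ is $p$-smooth with constant $L$, and the norm of $E$ is Gâteaux differentiable off the origin. If the spaces only have equivalent norms of this kind, we use those norms.

We begin with a quantitative statement about an inconsistent system. Sliding the right-hand side along a segment is an idea from Arutyunov's perturbation method [2] and from Zagrodny's mean value theorem [24].

**Theorem 4.1.** *Let $\bar x\in S$, $\bar d\in D$, $r=F(\bar x)-\bar d$ and $0<\rho\leqslant1$. Suppose that $b\in E$ satisfies*
$$F(x)-b\notin D\quad\text{for all }x\in S\text{ with }\|x-\bar x\|\leqslant\rho. \tag{4.1}$$
*Then for every $\eta>0$ there are $x\in S\cap B(\bar x,\rho)$, $d\in D$ and $\lambda\in E^*$ with $\|\lambda\|=1$ such that*

(a) $\operatorname{dist}(F(x)-d,[b,r])<\eta$;

(b) $\langle\lambda,r-b\rangle\geqslant-\eta$;

(c) *$\lambda$ is a $\delta$-multiplier at $(x,d)$, with $\delta=8L\rho^{-p}\|r-b\|+\eta$.*

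**Proof.** Put $c=r-b$, which is nonzero by (4.1). Consider the closed set
$$\Gamma=\{(x,\chi,z)\in S\times[0,1]\times E:\ \|x-\bar x\|\leqslant\rho,\ F(x)-b-\chi c-z\in D\}.$$
It contains $(\bar x,1,0)$. By (4.1), $\chi>0$ whenever $(x,\chi,0)\in\Gamma$.

*Step 1: an exact minimum with $\chi>0$.* The function $\varphi(x)=\min\{\chi:(x,\chi,0)\in\Gamma\}$, with $\min\emptyset=+\infty$, is lower semicontinuous because $[0,1]$ is compact. Apply Lemma 2.1 at $x^0=\bar x$, with $\varepsilon=\alpha=1$ and $\varrho(x,x')=(2/\rho)^p\|x-x'\|^p$. We obtain points $\hat x$ and $x^i$ with $\|\hat x-x^i\|\leqslant\rho/2$ for all $i\geqslant0$. Put
$$\psi(x)=(2/\rho)^p\sum_{i\geqslant0}2^{-i}\|x-x^i\|^p,\qquad\hat\chi=\varphi(\hat x)\in(0,1],\qquad m=\hat\chi+\psi(\hat x).$$
Then
$$\chi+\psi(x)\geqslant m\quad\text{whenever }(x,\chi,0)\in\Gamma. \tag{4.2}$$
The function $\psi$ is convex, and $\Delta_u\psi\leqslant8L\rho^{-p}\|u\|^p$ everywhere. On $B(\hat x,\rho/2)$ it is Lipschitz with constant $2^{p+1}p/\rho\leqslant8L\rho^{-p}$.

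*Step 2: penalization.* Let
$$\Gamma'=\{(x,\chi,z)\in\Gamma:\ \|x-\bar x\|\leqslant3\rho/4,\ \chi\geqslant\hat\chi/2\}.$$
We distinguish two cases.

*Case 1.* There are $\beta>0$ and points $\omega_n\in\Gamma'$ whose $z$-components tend to $0$ and at which $\chi+\psi(x)\leqslant m-\beta$. Put $\kappa=0$, $\phi_n(z)=\|z\|$ and $\Omega=\Gamma$.

*Case 2.* No such $\beta$ and points exist. Put $\kappa=1$, $\phi_n(z)=n\|z\|^2$, $\Omega=\Gamma'$ and $\omega_n=(\hat x,\hat\chi,0)$.

Define $J_n(x,\chi,z)=\kappa(\chi+\psi(x))+\phi_n(z)$. In both cases
$$J_n(\omega_n)\leqslant\inf_\Omega J_n+\varepsilon_n\quad\text{for some }\varepsilon_n\to0^+.$$
In Case 1 this holds because $J_n\geqslant0$ and $J_n(\omega_n)\to0$. If it failed in Case 2, then for some $\beta>0$ and infinitely many $n$ there would be points of $\Gamma'$ with $J_n\leqslant m-\beta$. They would satisfy $n\|z\|^2\leqslant m$, and so we would be in Case 1.

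Apply Lemma 2.1 to $J_n$ at $\omega_n$, with $\alpha=\sqrt{\varepsilon_n}$ and
$$\varrho=\|x-x'\|^p+(\chi-\chi')^2+\|z-z'\|^2.$$
It gives a point $(x_n,\chi_n,z_n)$, whose distance from $\omega_n$ tends to zero, that minimizes over $\Omega$ a function
$$J_n(x,\chi,z)+\psi_n(x)+\vartheta_n(\chi)+\pi_n(z). \tag{4.3}$$
The three added functions are convex, and their Lipschitz constants on the unit balls around $x_n,\chi_n,z_n$ tend to zero. Moreover $\Delta_u\psi_n\leqslant2L\sqrt{\varepsilon_n}\|u\|^p$. The functions $\vartheta_n$ and $\pi_n$ are Gâteaux differentiable, being series of such functions with summable local Lipschitz constants.

We have $z_n\to0$. For large $n$, the bound on $\|x-\bar x\|$ and the lower bound on $\chi$ in the definition of $\Omega$ are inactive at $(x_n,\chi_n,z_n)$. In Case 1, uniform continuity of $\psi$ on bounded sets gives $\chi_n+\psi(x_n)<m$ for large $n$, so $z_n\neq0$ by (4.2). Hence in both cases the Gâteaux derivative
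$$\mu_n=(\phi_n+\pi_n)'(z_n)$$
exists. As $\phi_n+\pi_n$ is locally Lipschitz, it is also a Hadamard derivative.

*Step 3: the multiplier.* For small $\tau>0$, the point $(x_n,\chi_n-\tau,z_n+\tau c)$ lies in $\Omega$. Minimality in (4.3) yields
$$\langle\mu_n,c\rangle\geqslant\kappa+\vartheta_n'(\chi_n)=\kappa+o(1).$$
In Case 1 we have $\|\mu_n\|\to1$. In Case 2 the last inequality gives $\|\mu_n\|\geqslant(1+o(1))/\|c\|$. Set
$$\lambda_n=\mu_n/\|\mu_n\|,\qquad d_n=F(x_n)-b-\chi_nc-z_n\in D.$$
Then (a) and (b) hold for $(x_n,d_n,\lambda_n)$ when $n$ is large.

To prove (c), choose $x_n^*\in\partial(\kappa\psi+\psi_n)(x_n)$. In Case 2 we have $x_n\to\hat x$. So, by Step 1 and (2.2), there are numbers $\delta_n'=8L\kappa\rho^{-p}+o(1)$ with $\|x_n^*\|\leqslant\delta_n'$ and
$$(\kappa\psi+\psi_n)(x_n+u)-(\kappa\psi+\psi_n)(x_n)\leqslant\langle x_n^*,u\rangle+\delta_n'\|u\|^p\quad\text{for all }u.$$
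Fix a large $n$. Let $s_k\to0^+$, $S\ni x_k'\to x_n$ and $d_k'\in D$ satisfy
$$F(x_k')-d_k'=F(x_n)-d_n+s_ky_k,\qquad y_k\to y.$$
Then $(x_k',\chi_n,z_n+s_ky_k)\in\Omega$ for large $k$. Minimality in (4.3) gives
$$s_k\langle\mu_n,y\rangle+o(s_k)+\langle x_n^*,x_k'-x_n\rangle+\delta_n'\|x_k'-x_n\|^p\geqslant0.$$
Dividing by $s_k\|\mu_n\|$ shows that $\lambda_n$ is a $(\delta_n'/\|\mu_n\|)$-multiplier at $(x_n,d_n)$. In both cases $\delta_n'/\|\mu_n\|\leqslant8L\rho^{-p}\|c\|+o(1)$, which proves (c). ∎

**Remark 4.1.** Theorem 4.1 also applies to approximate solutions. Suppose that $e\in Y$, $\varepsilon>0$, and no feasible $x$ with $\|x-x_0\|\leqslant\rho$ has $f(x)\in f(x_0)-\varepsilon e-C$. We may then take $\bar x=x_0$, $\bar d=F(x_0)$ and $b=(-\varepsilon e,0,0)$. For $p=2$ the error $\delta$ is of order $\varepsilon/\rho^2$.

**Theorem 4.2.** *Let $x_0$ be a local weak solution or a local Pareto solution of* (P).

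(i) *Let $S\ni\bar x_n\to x_0$, $D\ni\bar d_n\to F(x_0)$ and $\eta_n\to0^+$. For large $n$ there are unit $\delta_n$-multipliers $\lambda_n$ at points $(x_n,d_n)\to(x_0,F(x_0))$, with $\delta_n\to0$, such that*
$$\langle\lambda_n,F(\bar x_n)-\bar d_n\rangle\geqslant-\eta_n.$$
*In particular, $\Lambda_p(x_0)\ne\emptyset$.*

(ii) *For every scale $\sigma$, all $u,v,w$, every $y\in D^2_\sigma F(x_0,u,v,w)$ and every $a\in A^2_\sigma(D,F(x_0),v)$, there is $\lambda\in\Lambda_p(x_0)$ with*
$$\langle\lambda,y\rangle\geqslant\langle\lambda,a\rangle.$$

(iii) *We have $0\notin\Lambda_p(x_0)$ if $E$ is finite-dimensional. The same holds if $W$ is finite-dimensional, $K$ is convex, and $C$ and $K$ have interior points.*

**Proof.** (i) Choose $e\in\operatorname{int}C$ for a weak solution, and $e\in C\setminus(-C)$ for a Pareto solution. For $\varepsilon>0$, the set $\varepsilon e+C$ lies in $\operatorname{int}C$ or in $C\setminus(-C)$, respectively. Put
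$$r_n=F(\bar x_n)-\bar d_n,\qquad\rho_n=(\|r_n\|+\eta_n)^{1/3},\qquad b_n=(-\varepsilon_ne,0,0),$$
where $\varepsilon_n>0$ is chosen so that $\|b_n\|=\eta_n/2$. Then $\rho_n\to0$, and optimality gives (4.1) for $(\bar x_n,\rho_n,b_n)$ when $n$ is large.

Apply Theorem 4.1 with $\eta=\eta_n/2$. Part (b) gives the required inequality. Part (c) gives $\delta_n\leqslant8L\rho_n^{3-p}+\eta_n\to0$. Finally, $x_n\to x_0$, and $F(x_n)-d_n\to0$ by part (a). Cluster points exist by the Banach–Alaoglu theorem.

(ii) Let $\bar x_k$ and $\bar d_k$ be the sequences that define $y$ and $a$. Then $F(\bar x_k)-\bar d_k=s_k(y-a)+o(s_k)$. Part (i) with $\eta_k=s_k/k$ gives $\liminf_k\langle\lambda_k,y-a\rangle\geqslant0$. Any weak\* cluster point of $(\lambda_k)$ will do.

(iii) The first case is clear. In the second, put
$$D_0=(f(x_0)-C)\times(-K),\qquad d_0=(f(x_0),g(x_0)),$$
and choose a ball $B(\tilde d,\beta)\subset D_0$. For sequences as in Definition 3.2, write $\lambda_n=(\nu_n,h_n^*)$ and $d_n=(d_n^0,0)$. By Proposition 3.1(i), $\nu_n\in N(D_0,d_n^0)$, and therefore
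$$\langle\nu_n,d_n^0-\tilde d\rangle\geqslant\beta\|\nu_n\|. \tag{4.4}$$
Suppose that a subnet of $(\lambda_n)$ converges weak\* to $0$. Along it, $h_n^*\to0$ in norm because $W$ is finite-dimensional. Since $d_n^0\to d_0$ in norm, (4.4) gives $\|\nu_n\|\to0$ as well. This contradicts $\|\lambda_n\|=1$. ∎

In part (ii) the multiplier may depend on $w$ and $a$. Under the hypotheses of (1.1) this dependence can be removed. Let $\Lambda_p^0(x_0)\subset Y^*\times Z^*$ denote the set $\Lambda_p(x_0)$ of the equivalent problem in which $S$ is replaced by $M=S\cap h^{-1}(0)$ and $h$ is deleted. In the next theorem the Gâteaux differentiable norm is needed only on $Y\times Z$.

**Theorem 4.3.** *Let $K$ be convex, let $C$ and $K$ have interior points, and let $x_0$ be a local weak solution at which $F$ is strictly differentiable. Suppose that $f'(x_0)u\in-C$, $h'(x_0)u=0$, and $(h,S)$ is metrically subregular at $x_0$ in direction $u$. Let $\sigma$ be a scale for which*
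$$(y_0,z_0,w_0)=d^2_\sigma F(x_0,u)\ \text{ exists, and }\ A^2=A^2_\sigma(-K,g(x_0),g'(x_0)u)\ne\emptyset.$$
*Then, for every nonempty convex set $Q\subset A^2_\sigma(S,x_0,u)$, inequality* (1.1) *holds with some $h^*\in W^*$ and some*
$$(c^*,k^*)\in\operatorname{cl}^*\operatorname{co}\Lambda_p^0(x_0).$$
*Moreover, $(c^*,k^*)\ne0$, $c^*\in C^*$, $k^*\in N(-K,g(x_0))$, and $\langle c^*,f'(x_0)u\rangle=\langle k^*,g'(x_0)u\rangle=0$.*

**Proof.** Keep the notation $D_0,d_0,\tilde d,\beta$ of the preceding proof. Let $\ell$ be a Lipschitz constant of $G=(f,g)$ near $x_0$, and put
$$v=G'(x_0)u,\qquad\Phi(w)=(y_0,z_0)+G'(x_0)w,\qquad H(w)=w_0+h'(x_0)w.$$
The convex set $P=A^2_\sigma(D_0,d_0,v)$ contains $\{0\}\times A^2$.

Fix $w\in Q$ and $a\in P$. Choose $w_k\to w$ and $a_k\to a$ with
$$x_0+t_ku+s_kw_k\in S,\qquad\bar d_k=d_0+t_kv+s_ka_k\in D_0.$$
By (3.1) and subregularity, there are points $\bar x_k\in M$ within $\mu s_k\|H(w)\|+o(s_k)$ of $x_0+t_ku+s_kw_k$. Hence
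$$\limsup_k\big\|s_k^{-1}(G(\bar x_k)-\bar d_k)-(\Phi(w)-a)\big\|\leqslant\ell\mu\|H(w)\|.$$
Apply Theorem 4.2(i) to the problem on $M$, with $\eta_k=s_k/k$. Passing to a cluster point gives $\nu\in\Lambda_p^0(x_0)$ with
$$\langle\nu,\Phi(w)-a\rangle+\ell\mu\|H(w)\|\geqslant0.$$
Thus Lemma 2.2 applies to
$$R=\{(\Phi(w)-a,H(w)):w\in Q,\ a\in P\},\qquad\mathcal M=\operatorname{cl}^*\operatorname{co}\Lambda_p^0(x_0)\times\{h^*:\|h^*\|\leqslant\ell\mu\}.$$
It yields one pair $(\nu,h^*)\in\mathcal M$, with $\nu=(c^*,k^*)$, such that
$$\langle\nu,\Phi(w)\rangle+\langle h^*,H(w)\rangle\geqslant\langle\nu,a\rangle\qquad(w\in Q,\ a\in P). \tag{4.5}$$
This implies (1.1).

By Proposition 3.1(i) and (4.4), every element $\nu'$ of $\Lambda_p^0(x_0)$ satisfies $\nu'\in N(D_0,d_0)$ and $\langle\nu',d_0-\tilde d\rangle\geqslant\beta$. Both properties pass to the weak\* closed convex hull. This proves $\nu\neq0$ and the sign conditions.

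Finally, let $\tau>0$. For large $k$ we have $(1-\tau s_k/t_k)\bar d_k+(\tau s_k/t_k)d_0\in D_0$, so $a-\tau v\in P$. Letting $\tau\to\infty$ in (4.5) gives $\langle\nu,v\rangle\geqslant0$. Both summands of $\langle\nu,v\rangle$ are nonpositive, since $v\in T(D_0,d_0)$. Hence both vanish. ∎

For $p=1$, Theorem 4.3 gives (1.1) for every Banach space $X$. For $p=2$, the restriction on the multiplier carries additional information, as the next example shows.

**Example 4.1.** Let $X=S=\ell^2$, with unit vectors $e_k$, and define a bounded operator by $Ue_k=e_k/k$. Take $C=\mathbb R_+$, no equality constraint, and
$$f(x)=-\|x\|^2,\qquad g(x)=-(Ux,\|x\|^2),\qquad K=\{(z,\tau)\in\ell^2\times\mathbb R:\|z\|\leqslant\tau\}.$$
At $x_0=0$ the only critical direction is $u=0$. So (1.1) holds with $(c^*,k^*)=(1,0)$.

Let $p=2$, and let $\lambda=(c^*,z^*,\tau^*)$ be a unit $\delta$-multiplier at any $(x,d)$. Proposition 3.1(i) gives $c^*\geqslant0$ and $\|z^*\|\leqslant\tau^*$, so $c^*+\tau^*\geqslant1/\sqrt2$. In (3.2) take
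$$t_k=\big(|\langle x,e_k\rangle|+|\langle x^*,e_k\rangle|+1/k\big)^{1/2},\quad x_k=x+t_ke_k,\quad d_k=d,\quad s_k=t_k^2.$$
Then $y=(-1,0,-1)$, and (3.2) reads $\delta\geqslant c^*+\tau^*$. Therefore $\Lambda_2(0)=\emptyset$, and Theorem 4.3 rejects $x_0$. Indeed, the points $e_k/k$ are feasible and better.

**Example 4.2.** Let $X=S=\mathbb R^3\times\mathbb R^3$, $x=(x',x'')$ and $C=\mathbb R_+$. Take no inequality constraint, and
$$f(x)=-\|x\|^2,\qquad h(x)=\|x'\|^2-\|x''\|^2+\tfrac12x'_1|x'_1|.$$
Here $h$ is not twice differentiable at $x_0=0$, and $F'(0)=0$. In every direction, one of the multipliers $(0,\pm1)$ satisfies (1.1).

Let $p=2$, and let $(c^*,h^*)$ be a unit $\delta$-multiplier at $(x,d)$. Choose a unit vector $u$ with $F'(x)u=0$ and $\langle x^*,u\rangle\leqslant0$. Take it in the first factor if $h^*\leqslant0$, and in the second otherwise. Along some sequence $t_k\to0^+$, the quotients $(F(x+t_ku)-F(x))/t_k^2$ tend to a vector $(-1,\beta)$ with $h^*\beta\leqslant-|h^*|/2$. By (3.2),
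$$\delta\geqslant c^*+|h^*|/2\geqslant1/2.$$
So Theorem 4.2 rejects $x_0$.

**Remark 4.2.** The convex hull in Theorem 4.3 cannot be omitted. Take $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $f(x)=x$ and $S=\{x:\max(x_1,x_2)\geqslant0\}$. Let $x_0=u=0$ and $Q=\{w:w_1+w_2=0\}$. Then (1.1) forces $c^*$ to be a multiple of $(1,1)$. However, every cone $N(S,x)$ lies in a coordinate axis. By (3.3), $\Lambda_2(0)$ lies in the union of the axes.

## 5. Necessity of the smoothness assumption

We first construct a convex function that is nowhere smooth of order $p$. Points of Lipschitz smoothness and their relation to renorming were studied by Fabian [10] and Fabian–Whitfield–Zizler [11]. The iteration below is a form of Pisier's martingale renorming [22], and the last step is a uniform boundedness argument of the kind used in [6]. We give a full proof of the statement that we need.

**Lemma 5.1.** *Let $1<p\leqslant2$, and let $V$ be a Banach space with no equivalent $p$-smooth norm. Then there is a convex 1-Lipschitz function $\Psi$ on $V$ such that, for every $x\in V$, some $u\in V$ satisfies*
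$$\limsup_{t\to0^+}t^{-p}\Delta_{tu}\Psi(x)=+\infty.$$

**Proof.** *Step 1.* Fix $c>0$ and define
$$\mathcal B\phi(x)=\sup_u\Big[\tfrac12\big(\phi(x+u)+\phi(x-u)\big)-c\|u\|^p\Big].$$
If $\phi$ is even, convex and 1-Lipschitz, then so is $\mathcal B\phi$; it is finite because $p>1$. Also $\mathcal B\phi\geqslant\phi$. Put $\phi_0=\|\cdot\|$ and $\phi_{j+1}=\mathcal B\phi_j$. We claim that $\phi_j(0)\to\infty$.

Suppose not. Then $\phi=\lim_j(\phi_j-\phi_j(0))$ is even, convex and 1-Lipschitz, has bounded sublevel sets, and satisfies
$$\phi(0)=0,\qquad\Delta_u\phi\leqslant2c\|u\|^p.$$
The Minkowski functional $|\cdot|$ of $\{\phi\leqslant1\}$ is an equivalent norm. By convexity, $|y|\leqslant\max\{1,\phi(y)\}$.

Let $|x|=1$ and $x^*\in\partial\phi(x)$. Then $\phi(x)=1$, $\|x^*\|\leqslant1$ and $\langle x^*,x\rangle\geqslant1$. For $\|u\|\leqslant1/2$, write $u=\theta x+u'$ with $\langle x^*,u'\rangle=0$. Then $|\theta|\leqslant\|u\|$ and $\|u'\|\leqslant c_1\|u\|$. Here and below, the constants do not depend on $x$ or $u$. By (2.2),
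$$|x\pm u|=(1\pm\theta)\Big|x\pm\frac{u'}{1\pm\theta}\Big|\leqslant(1\pm\theta)(1+c_2\|u\|^p).$$
Apply (2.1) to the half-sum and half-difference of these two norms. This gives
$$|x+u|^p+|x-u|^p\leqslant2(1+c_2\|u\|^p)^p+2|u|^p\leqslant2+c_3|u|^p.$$
For $\|u\|>1/2$, the final bound follows from the triangle inequality after enlarging $c_3$. By homogeneity, $|\cdot|$ is $p$-smooth. This contradiction proves the claim.

*Step 2.* Given $R>0$, choose $n$ with $\phi_n(0)>R+1$, and put
$$\psi=\max_{0\leqslant j\leqslant n}(\phi_j-j/n).$$
This function is convex and 1-Lipschitz. If $\|x\|\leqslant R$, then $\phi_n(x)-1\geqslant\phi_n(0)-1>\phi_0(x)$. So the maximum at $x$ is attained at some $j\geqslant1$. Since $\phi_{j-1}\leqslant\psi+(j-1)/n$,
$$\psi(x)=\mathcal B\phi_{j-1}(x)-j/n\leqslant\mathcal B\psi(x)-1/n.$$
Hence $\Delta_u\psi(x)>2c\|u\|^p$ for some $u\ne0$.

*Step 3.* Let $\psi_i$ be the function of Step 2 for $c=4^i$ and $R=i$. Put
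$$\Psi=\sum_{i\geqslant1}2^{-i}(\psi_i-\psi_i(0)).$$
Second differences of convex functions are nonnegative, so $\sup_{u\neq0}\Delta_u\Psi(x)/\|u\|^p=\infty$ at every $x$.

Fix $x$. The function $u\mapsto\sup_{t>0}t^{-p}\Delta_{tu}\Psi(x)$ is convex, lower semicontinuous and positively $p$-homogeneous. If it were finite on the Banach space $V$, it would be continuous, and hence bounded by a multiple of $\|u\|^p$. So it is infinite at some $u$. Since $t^{-p}\Delta_{tu}\Psi(x)\leqslant2t^{1-p}\|u\|$, the quotient can be unbounded only as $t\to0^+$. ∎

**Theorem 5.1.** *Let $X$ be a Banach space and $1<p\leqslant2$. The following are equivalent.*

(a) *$X$ has an equivalent $p$-smooth norm.*

(b) *$\Lambda_p(x_0)\ne\emptyset$ at every local weak solution of every problem* (P) *on $X$ with $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $f$ of class $C^1$, $S$ closed, and no other constraints.*

*If* (a) *fails, there are such a problem, with a global weak solution, and a number $\delta_0>0$ with the following property. At no point $(x,d)\in S\times D$ can* (3.3) *and* (3.4) *hold with $\|\lambda\|=1$ and $\delta<\delta_0$. For $p=2$ the objective of this problem is $C^{1,1}$.*

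**Proof.** The set $\Lambda_p(x_0)$ does not change under an equivalent renorming of $X$. So (a) implies (b) by Theorem 4.2. By Proposition 3.1, it remains to prove the last assertion.

Suppose that (a) fails. Then $X$ is infinite-dimensional, and we can write $X=\mathbb R\times V\times\mathbb R\times\mathbb R$ with $V$ a closed subspace. Denote its points by $x=(\alpha,v,\tau,r)$, and let $e_\alpha$ and $e_r$ be the first and last coordinate vectors. By (2.1), the $\ell^p$-sum of a $p$-smooth space and three copies of $\mathbb R$ is $p$-smooth. Hence $V$ has no equivalent $p$-smooth norm.

Take $\Psi$ from Lemma 5.1, and define
$$S=\{x:\ r\geqslant\alpha^4\exp(-\Psi(v)-\tau)\},$$
$$f(x)=(q_+(\alpha)+r,\ q_-(\alpha)+r),\qquad q_\pm(\alpha)=(\pm2\operatorname{sgn}\alpha-1)|\alpha|^p.$$
The map $f$ is $C^1$, and it is $C^{1,1}$ if $p=2$. On $S$, its larger component equals $|\alpha|^p+r\geqslant0$. So $x_0=0$ is a global weak solution.

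Let $(\lambda,\xi)$ satisfy (3.3) and (3.4) at $(x,d)$, with $\lambda$ of Euclidean norm one. Then $\lambda\in\mathbb R^2_+$, so $\lambda_1+\lambda_2\geqslant1$.

*Case $\alpha=0$.* The set $S$ contains the points $x\pm te_\alpha+t^4\exp(-\Psi(v)-\tau)e_r$. Hence $\pm e_\alpha\in T(S,x)$ and $\langle\xi,e_\alpha\rangle=0$. Also $f'(x)e_\alpha=0$. Apply (3.4) with $u=\pm e_\alpha$, $s_k=t_k^p$, $w=0$ and $a=0$, and add the two inequalities. Since $q_\pm(1)+q_\pm(-1)=-2$, we get
$$\delta\|e_\alpha\|^p\geqslant\lambda_1+\lambda_2\geqslant1.$$

*Case $\alpha\ne0$.* Choose $v^*\in\partial\Psi(v)$, and let $u_0$ be a direction given by Lemma 5.1 at $v$. Put
$$R(t)=\Psi(v+tu_0)-\Psi(v)-t\langle v^*,u_0\rangle,$$
so that $0\leqslant R(t)\leqslant2|t|\|u_0\|$. Since $R(t)+R(-t)=\Delta_{tu_0}\Psi(v)$, we may assume, after changing the sign of $u_0$ if necessary, that $R(t_k)/t_k^p\to\infty$ for some $t_k\to0^+$.

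Let $u=(0,u_0,-\langle v^*,u_0\rangle,0)$. Along the line $x+tu$, the quantity $\Psi(v)+\tau$ increases by $R(t)\geqslant0$. So the whole line lies in $S$, and $\langle\xi,u\rangle=0$. The objective is constant on this line.

Put $s_k=(t_k^pR(t_k))^{1/2}$. Then $t_k^p/s_k\to0$, $s_k/R(t_k)\to0$ and $s_k/t_k\to0$. With $\beta=\alpha^4\exp(-\Psi(v)-\tau)>0$, we have for large $k$
$$r-s_k\geqslant\beta-s_k\geqslant\beta\exp(-R(t_k)).$$
This means that $-e_r\in A^2_\sigma(S,x,u)$. Now (3.4), with $q=0$, $\theta=0$ and $a=0$, gives $\langle\xi,e_r\rangle\geqslant0$. By (3.3),
$$\delta\|e_r\|\geqslant\langle f'(x)^*\lambda+\xi,e_r\rangle\geqslant\lambda_1+\lambda_2\geqslant1.$$

The assertion follows with $\delta_0=\min\{\|e_\alpha\|^{-p},\|e_r\|^{-1}\}$. ∎

**Remark 5.1.** The case $\alpha=0$ does not use the geometry of $V$. It shows that, even in finite dimensions, a direction-independent multiplier need not exist at $x_0$ itself. So the passage to nearby points in Definition 3.2 cannot be avoided. We do not determine whether the assumption of a Gâteaux differentiable norm on the image space can be weakened.

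## References

[1] R. Andreani, G. Haeser, A. Ramos, P.J.S. Silva, A second-order sequential optimality condition associated to the convergence of optimization algorithms, IMA J. Numer. Anal. 37 (2017) 1902–1929.

[2] A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer, Dordrecht, 2000.

[3] A.V. Arutyunov, F.L. Pereira, Second-order necessary optimality conditions for problems without a priori normality assumptions, Math. Oper. Res. 31 (2006) 1–12.

[4] M. Benko, H. Gfrerer, J.J. Ye, J. Zhang, J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, SIAM J. Optim. 33 (2023) 2625–2653.

[5] M. Benko, H. Gfrerer, J.J. Ye, J. Zhang, J. Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, arXiv:2604.25044.

[6] J.M. Borwein, D. Noll, Second order differentiability of convex functions in Banach spaces, Trans. Amer. Math. Soc. 342 (1994) 43–81.

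[7] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[8] J.M. Borwein, Q.J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

[9] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[10] M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, Proc. London Math. Soc. 51 (1985) 113–126.

[11] M. Fabian, J.H.M. Whitfield, V. Zizler, Norms with locally Lipschitzian derivatives, Israel J. Math. 44 (1983) 262–276.

[12] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953) 42–47.

[13] E.H. Fukuda, G. Haeser, L.M. Mito, On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming, Set-Valued Var. Anal. 31 (2023).

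[14] H. Gfrerer, Second-order optimality conditions for scalar and vector optimization problems in Banach spaces, SIAM J. Control Optim. 45 (2006) 972–997.

[15] H. Gfrerer, J.J. Ye, J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, Math. Oper. Res. 47 (2022); arXiv:1911.04076.

[16] C. Gutiérrez, B. Jiménez, V. Novo, On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming, Math. Program. 123 (2010) 199–223.

[17] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems, Math. Program. 41 (1988) 73–96.

[18] P.Q. Khanh, N.D. Tuan, Second-order optimality conditions with the envelope-like effect in nonsmooth multiobjective mathematical programming II: Optimality conditions, J. Math. Anal. Appl. 403 (2013) 703–714.

[19] B.S. Mordukhovich, Y. Shao, Extremal characterizations of Asplund spaces, Proc. Amer. Math. Soc. 124 (1996) 197–205.

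[20] W. Ouyang, J.J. Ye, B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem, arXiv:2404.17696.

[21] J.-P. Penot, Second-order conditions for optimization problems with constraints, SIAM J. Control Optim. 37 (1998) 303–318.

[22] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[23] N.D. Tuan, First and second-order optimality conditions for nonsmooth vector optimization using set-valued directional derivatives, Appl. Math. Comput. 251 (2015) 300–317.

[24] D. Zagrodny, Approximate mean value theorem for upper subderivatives, Nonlinear Anal. 12 (1988) 1413–1428.
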